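\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pband}{\mathcal{P}}
\newcommand{\dint}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{An Elementary Proof of the Optimality Conditions for Convex Functionals Under Band Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fau\ss{} and Zoubir characterized the minimizers of a convex functional of several probability densities under band constraints by comparing partial subderivatives with constant thresholds. A short proof of this characterization is given that uses no infinite-dimensional optimization theory. Sufficiency follows by integrating one pointwise inequality, and necessity by averaging two perturbations of a minimizer. Counterexamples show that the original statement needs amendments: in particular, the subderivatives have to form a joint subgradient for sufficiency, and infinite values have to be admitted for necessity. With these amendments, both directions are proved for all convex integrands, including nonsmooth and extended-valued ones. Under one interior point condition, which cannot be omitted, a joint subgradient is also shown to exist at every minimizer. The bound on the optimality gap is obtained along the way.
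\end{abstract}

\begin{IEEEkeywords}
Band model, convex integral functionals, optimality conditions, least favorable distributions, exchange argument
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{L}{east} favorable distributions describe the worst case that a robust inference procedure has to withstand. They can often be found by minimizing a convex functional over all distributions that are considered plausible. In the density band model \cite{Kassam1981,Fauss2016}, these are the distributions whose densities lie between two given functions.

The main theorem of Fau\ss{} and Zoubir \cite[Theorem~1]{FZ} says that the minimizers obey a threshold rule. Each density equals its upper bound where its marginal cost is below a constant, and its lower bound where the marginal cost is above that constant. The proof in \cite{FZ} appeals to the Karush--Kuhn--Tucker (KKT) theorem in Banach spaces, and involves $\mathcal{L}^\infty$ multipliers, Fr\'echet subdifferentials, and Rademacher's theorem. It checks that the threshold rule implies the KKT system. The existence of multipliers at a minimizer, which is the harder direction, is left to the cited theory.

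In this paper, the thresholds are written down explicitly. If adding mass in one place costs less than is saved by removing mass in another, then an average of the two changes is feasible and lowers the cost. At a minimizer, all marginal savings therefore lie below all marginal costs, and any number in between is a threshold. This argument needs no separation theorem and no differentiation under the integral sign.

Taken literally, \cite[Theorem~1]{FZ} is false in both directions, so that it has to be amended before it can be proved. Each amendment made here is justified by a counterexample. For nonsmooth integrands, the amended sufficient condition is stronger than the necessary one. A further argument closes this gap under an interior point condition. It draws on two textbook facts about convexity in finite dimensions, and these are the only results quoted in the proofs.

The individual ideas are classical. The sufficiency argument is that of the Neyman--Pearson lemma \cite{NP1933}. Exchanging mass is the idea behind Gibbs' lemma in allocation theory \cite{Danskin1967}; see Zahl \cite{Zahl1963} for optimality conditions for a single bounded function. Separating a finite-dimensional set of integrals goes back to Dantzig and Wald \cite{DW1951}. The closest predecessors for vector-valued problems are Aumann and Perles \cite{AP1965} and Artstein \cite{Artstein1974}. That line of work admits nonconvex integrands and builds on Lyapunov's convexity theorem and measurable selections. Another route is conjugate duality \cite{Rockafellar1968,BL1991,CM2012}, which rests on interchanging minimization and integration for normal integrands. The contribution of this paper is a correct statement for the band problem, together with a complete proof that needs none of these tools.

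Section~\ref{sec:band} fixes the uncertainty model, and Section~\ref{sec:problem} states the problem and the original claim. The results are collected in Section~\ref{sec:results}. Section~\ref{sec:examples} contains the counterexamples and revisits the applications in \cite{FZ}. Conclusions are drawn in Section~\ref{sec:conclusion}, and the proofs follow in the appendices.

\emph{Notation}: Vectors are set in boldface, $\ip{\cdot}{\cdot}$ is the Euclidean inner product, and $\chi_A$ is the indicator of a set $A$. The argument $\omega$ is usually suppressed, and relations between functions of $\omega$ are meant to hold outside a null set. For a convex function $f$ that is finite at $\bm{x}$, the set $\partial f(\bm{x})$ of \emph{joint subgradients} consists of all $\bm{g}\in\R^N$ with
\begin{equation*}
  f(\bm{y}) \geq f(\bm{x}) + \ip{\bm{g}}{\bm{y}-\bm{x}} \quad \text{for all } \bm{y}\in\R^N .
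\end{equation*}
A \emph{partial subderivative} is a subgradient with respect to one variable, the others being fixed. Over a null set, $\esssup=-\infty$ and $\essinf=\infty$. Finally, $0\cdot\infty=0$.

\section{The Density Band Model}
\label{sec:band}

Let $(\Omega,\mathcal{F},\mu)$ be a $\sigma$-finite measure space; atoms are allowed. For $n=1,\ldots,N$, let $0\leq p'_n\leq p''_n\leq\infty$ be measurable functions with $\int p'_n\dint\mu\leq 1\leq\int p''_n\dint\mu$. They define the boxes
\begin{equation*}
  B(\omega) = \{\, \bm{x}\in\R^N : p'_n(\omega)\leq x_n\leq p''_n(\omega) \text{ for all } n \,\}.
\end{equation*}
Let $\Pband$ be the set of integrable $\bm{p}=(p_1,\ldots,p_N)$ with $\bm{p}\in B$. An element of $\Pband$ is \emph{feasible} if $\int p_n\dint\mu=1$ for all $n$.

The $n$th band is called \emph{degenerate} if $\int p'_n\dint\mu=1$ or $\int p''_n\dint\mu=1$. In this case, the bound in question is the only probability density in the band.

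\section{Problem Formulation}
\label{sec:problem}

Let $f\colon\Omega\times\R^N\to(-\infty,\infty]$ be convex in its second argument. An integrand given on $[0,\infty)^N$, as in \cite{FZ}, is extended by $+\infty$. It is assumed that $f(\bm{p})=f(\omega,\bm{p}(\omega))$ is measurable for all $\bm{p}\in\Pband$. The problem is
\begin{equation}
  \min_{\bm{p}\text{ feasible}} \; I_f(\bm{p}), \qquad I_f(\bm{p}) \coloneqq \int_\Omega f(\bm{p})\dint\mu,
  \label{eq:problem}
\end{equation}
where $I_f(\bm{p})=\infty$ if the positive part of $f(\bm{p})$ is not integrable. As usual, a \emph{solution} is a minimizer at which $I_f$ is finite.

According to \cite[Theorem~1]{FZ}, a feasible $\bm{q}$ is a solution if and only if there are $c_1,\ldots,c_N\in\R$ such that, for all $n$,
\begin{equation}
  q_n = \begin{cases}
          p''_n, & f_n(\bm{q})<c_n, \\
          f_n^{-1}(\bm{q}_{[n]},c_n), & f_n(\bm{q})=c_n, \\
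          p'_n, & f_n(\bm{q})>c_n.
        \end{cases}
  \label{eq:original}
\end{equation}
Here $f_n$ is a partial subderivative with respect to $x_n$, and $f_n^{-1}(\bm{q}_{[n]},c_n)$ is the infimum of all $x_n$ at which $f_n\geq c_n$, the other coordinates being those of $\bm{q}$.

The middle case is meant to solve the equation $f_n(\bm{q})=c_n$ for $q_n$, and is dealt with in Corollary~\ref{cl:original}. The substance of \eqref{eq:original} lies in the other two cases. With $g_n$ in place of $f_n(\bm{q})$, they form the \emph{threshold rule}
\begin{equation}
  \begin{aligned}
    g_n<c_n \;&\Rightarrow\; q_n=p''_n, \\
    g_n>c_n \;&\Rightarrow\; q_n=p'_n,
  \end{aligned}
  \qquad n=1,\ldots,N.
  \label{eq:rule}
\end{equation}

\section{Optimality Conditions and Optimality Gap}
\label{sec:results}

Let $\bm{q}$ be feasible, with $I_f(\bm{q})$ finite. Denote by $d_n^-\leq d_n^+$ the left and right partial derivatives of $f$ with respect to $x_n$ at $\bm{q}$. These are functions of $\omega$ with values in $[-\infty,\infty]$, and the partial subderivatives are the real numbers in $[d_n^-,d_n^+]$. The largest marginal saving and the smallest marginal cost are
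\begin{equation*}
  c'_n \coloneqq \esssup_{\{q_n>p'_n\}} d_n^- \qquad\text{and}\qquad c''_n \coloneqq \essinf_{\{q_n<p''_n\}} d_n^+ .
\end{equation*}
Let $U(\omega)$ be the interior of $\{\bm{x}:f(\omega,\bm{x})<\infty\}$. The last part of the theorem, and only that part, assumes that
\begin{equation}
  \text{some feasible } \bar{\bm{p}} \text{ satisfies } \bar{\bm{p}}\in U .
  \label{eq:interior}
\end{equation}

\begin{theorem}[Optimality Conditions]
\label{th:main}
Let $\bm{q}$ be feasible, with $I_f(\bm{q})$ finite.
\begin{enumerate}
  \item[(a)] If \eqref{eq:rule} holds with $\bm{c}\in[-\infty,\infty]^N$ and $\bm{g}\in\partial f(\bm{q})$, then $\bm{q}$ is a solution of \eqref{eq:problem}.
  \item[(b)] If $\bm{q}$ is a solution, then $c'_n\leq c''_n$ for all $n$, and \eqref{eq:rule} holds for every choice of $c_n\in[c'_n,c''_n]$ with
  \begin{equation}
    g_n = \min\{\, d_n^+ , \max\{ c_n , d_n^- \} \,\} \in [d_n^-,d_n^+].
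    \label{eq:clip}
  \end{equation}
  \item[(c)] If $\bm{q}$ is a solution and \eqref{eq:interior} is satisfied, then \eqref{eq:rule} holds with some $\bm{g}\in\partial f(\bm{q})$ and some $\bm{c}\in[-\infty,\infty]^N$, where $c_n$ is real for every nondegenerate band.
\end{enumerate}
\end{theorem}

The three parts are proved in Appendix~\ref{apx:main}, independently of each other. Measurability of $\bm{g}$ is neither required in (a) nor asserted in (c).

Parts (a) and (b) are the two directions of \cite[Theorem~1]{FZ}, and they place no further restriction on $f$ or on the bands. Nothing is lost by admitting infinite values in (b). Indeed, suppose that \eqref{eq:rule} holds for some real $c_n$ and some partial subderivative. Then $d_n^+\geq c_n$ on $\{q_n<p''_n\}$ and $d_n^-\leq c_n$ on $\{q_n>p'_n\}$, so that $c_n\in[c'_n,c''_n]$. Moreover, \eqref{eq:clip} is real, because $[d_n^-,d_n^+]$ contains a real number. Hence (b) yields real thresholds and real subderivatives whenever they exist.

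Part (c) goes beyond the claim in \cite{FZ} and is the converse of (a). If $f$ is finite on $(0,\infty)^N$, condition \eqref{eq:interior} only asks that each band contain a positive probability density; compare the constraint qualification in \cite{CM2012}. If $f$ is finite on $\R^N$, the condition is automatic. The cost $I_f(\bar{\bm{p}})$ need not be finite.

The original form of the conditions is recovered as follows.

\begin{corollary}[Three-Case Form]
\label{cl:original}
Let $\bm{q}$ be as in Theorem~\ref{th:main}, let \eqref{eq:interior} hold, and let no band be degenerate. Suppose that $f$, where finite, is strictly convex along each coordinate line through $\bm{q}$. Then $\bm{q}$ is a solution if and only if \eqref{eq:original} holds for some $\bm{c}\in\R^N$ and some partial subderivatives with
\begin{equation}
  (f_1(\bm{q}),\ldots,f_N(\bm{q}))\in\partial f(\bm{q}).
  \label{eq:joint}
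\end{equation}
Without strict convexity, the same is true if the middle case of \eqref{eq:original} is read as allowing any root $x_n$ of $f_n=c_n$.
\end{corollary}

See Appendix~\ref{apx:corollary} for the proof. Requirement \eqref{eq:joint} is automatic for $N=1$. If $f$ is finite near $\bm{q}$ and differentiable at $\bm{q}$, both \eqref{eq:interior} and \eqref{eq:joint} are automatic.

The bound on the optimality gap \cite[Theorem~2]{FZ} also needs a joint subgradient.

\begin{theorem}[Optimality Gap]
\label{th:gap}
Let $\bm{q}$ be a solution, $\bm{p}$ feasible, $\bm{g}\in\partial f(\bm{p})$ measurable, and $\bm{c}\in\R^N$. Then
\begin{equation*}
  I_f(\bm{p})-I_f(\bm{q}) \leq \sum_{n=1}^N \int_\Omega \rho_n \dint\mu,
\end{equation*}
where
\begin{align*}
  \rho_n \coloneqq{}& (p_n-p''_n)\min\{g_n-c_n,0\} \\
   &+ (p_n-p'_n)\max\{g_n-c_n,0\} \geq 0 .
\end{align*}
\end{theorem}

The proof is given in Appendix~\ref{apx:gap}.

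\section{Examples}
\label{sec:examples}

\subsection{Why the Amendments Are Needed}

In the following examples, $\mu$ is the Lebesgue measure on $\Omega=(0,1)$ and $f$ is specified on $[0,\infty)^N$. Unless other bounds are given, $p'_n=0$ and $p''_n=2$.

\subsubsection{Partial subderivatives are not sufficient}
Let $N=2$,
\begin{equation*}
  f(\omega,x_1,x_2)=\lvert x_1-x_2\rvert+\omega(x_1+x_2),
\end{equation*}
and $\bm{q}=(1,1)$. Both partial subdifferentials at $\bm{q}$ equal $[\omega-1,\omega+1]$, so that $f_n(\bm{q})=c_n=0$ is a valid choice. Since $f_n<0$ to the left of $q_n$, the inverse equals $1$ and \eqref{eq:original} holds. However, $I_f(\bm{q})=1$, whereas $p_1=p_2=2\chi_{(0,1/2)}$ has cost $1/2$. The same choice of $f_n$ and $c_n$ would give a vanishing bound on the optimality gap.

\subsubsection{The infimum can be the wrong root}
Let $N=1$ and $f=0$. The density $q_1=1$ is a solution and touches neither bound, which forces $c_1=0$. The middle case of \eqref{eq:original} then demands $q_1=0$.

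\subsubsection{Thresholds can be infinite}
Let $N=1$, $f(\omega,x)=x\log\omega$, and $p'_1=1$. The only feasible density is $q_1=1<p''_1$. Thus \eqref{eq:rule} requires $\log\omega\geq c_1$ almost everywhere, that is, $c_1=-\infty$.

\subsubsection{Subderivatives can be infinite}
Let $N=1$, $f(x)=x\log x$, and $p''_1=4\chi_{(0,1/2)}$. By Jensen's inequality, $q_1=2\chi_{(0,1/2)}$ is a solution. On $[1/2,1)$ one has $d_1^+=-\infty$, so that $\partial f(q_1)$ is empty. Hence \eqref{eq:interior} cannot be omitted from part (c).

\subsubsection{Bounded multipliers need not exist}
This example concerns the method of proof. Let $N=1$ and $f(\omega,x)=x\log\omega$. Part (a) with $c_1=-\log2$ shows that $2\chi_{(0,1/2)}$ is a solution. The KKT system in \cite{FZ} requires $\log\omega$ to be a constant plus a difference of two bounded multipliers, which is impossible. That system is therefore not necessary for optimality, even when the threshold rule is.

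\subsection{Divergences and Minimax Detection}

Both applications in \cite{FZ} use bands between $0.8$ and $1.2$ times a Gaussian density, and integrands that are finite on $(0,\infty)^N$. Thus \eqref{eq:interior} holds and no band is degenerate.

For a sum of Kullback--Leibler divergences with positive weights, $f=\sum_{n<N}\alpha_n x_N\log(x_N/x_n)$ is differentiable and strictly convex in each variable on $(0,\infty)^N$. By Corollary~\ref{cl:original}, the criterion \eqref{eq:original} is valid without change.

For the detection cost $f=-\min\{r_1x_1,r_2x_2\}$, the joint subgradients at a positive $\bm{q}$ are
\begin{equation*}
  \bm{g}=-\bigl(\delta r_1,(1-\delta)r_2\bigr),
\end{equation*}
where $\delta=1$ if $r_1q_1<r_2q_2$, $\delta=0$ if $r_1q_1>r_2q_2$, and $\delta\in[0,1]$ otherwise. By (a) and (c), $\bm{q}$ is least favorable if and only if \eqref{eq:rule} holds for some such $\delta(\omega)$ and some $\bm{c}\in\R^2$. Requirement \eqref{eq:joint} thus says that ties are randomized in the same way for both densities.

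\section{Conclusion}
\label{sec:conclusion}

The threshold rule for band-constrained minimizers was derived directly from convexity: sufficiency from the subgradient inequality, and necessity from an average of two perturbations. The second argument also identified all valid thresholds. Counterexamples showed where the original statement has to be amended. Under an interior point condition, the rule with a joint subgradient was shown to characterize the solutions, whether or not the integrand is smooth.

\appendices

\section{Proof of Theorem~\ref{th:main}}
\label{apx:main}

The following construction is used in (b) and (c). Let $\bm{z}$ be measurable, with $\bm{z}\in B$ and $f(\bm{z})<\infty$ on a set $S$ of positive measure. By $\sigma$-finiteness, $S$ has a subset $A$ with $0<\mu(A)<\infty$ on which $\bm{z}$ and $f(\bm{z})$ are bounded. Then $\bm{q}+\chi_A(\bm{z}-\bm{q})$ lies in $\Pband$ and has finite cost. This is called \emph{pasting} $\bm{z}$ into $\bm{q}$. Note that $f(\bm{z})$ is measurable on $\{\bm{z}\in B\}$, since this set is a countable union of sets on which $\bm{z}$ agrees with an element of $\Pband$.

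\subsection{Sufficiency, Part (a)}

Let $\bm{p}$ be feasible. If $c_n$ is infinite, \eqref{eq:rule} makes $q_n$ equal to one of its bounds. The band is then degenerate and $p_n=q_n$; replace such a $c_n$ by $0$. For all other $n$, \eqref{eq:rule} gives $(g_n-c_n)(p_n-q_n)\geq0$. Therefore
\begin{equation*}
  f(\bm{p})-f(\bm{q}) \geq \ip{\bm{g}}{\bm{p}-\bm{q}} \geq \ip{\bm{c}}{\bm{p}-\bm{q}},
\end{equation*}
and the right-hand side integrates to zero. \hfill$\square$

\subsection{Necessity, Part (b)}

Fix $n$ and let $\bm{u}$ be the $n$th unit vector. Suppose that $c''_n<\gamma<c'_n$ for some $\gamma\in\R$. Difference quotients of convex functions are monotone. Hence, as $t\downarrow0$, the sets
\begin{equation*}
  S_\pm = \{\, \bm{q}\pm t\bm{u}\in B, \;\; f(\bm{q}\pm t\bm{u})-f(\bm{q})<\pm\gamma t \,\}
\end{equation*}
increase to $\{q_n<p''_n,\ d_n^+<\gamma\}$ and $\{q_n>p'_n,\ d_n^->\gamma\}$, respectively. Both limits have positive measure, and so do $S_+$ and $S_-$ for some $t>0$. Pasting gives sets $A_\pm\subset S_\pm$ and vectors $\bm{p}_\pm=\bm{q}\pm t\chi_{A_\pm}\bm{u}\in\Pband$ with
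\begin{equation*}
  I_f(\bm{p}_\pm) < I_f(\bm{q}) \pm \gamma t\,\mu(A_\pm).
\end{equation*}
Choose $\theta\in(0,1)$ with $\theta\mu(A_+)=(1-\theta)\mu(A_-)$. Then $\theta\bm{p}_++(1-\theta)\bm{p}_-$ is feasible and, by convexity, costs less than $\bm{q}$. This contradiction proves $c'_n\leq c''_n$.

Now let $c_n\in[c'_n,c''_n]$ and define $g_n$ by \eqref{eq:clip}. Where $g_n<c_n$, one has $d_n^+<c_n\leq c''_n$, so that $q_n=p''_n$ by the definition of $c''_n$. Where $g_n>c_n$, one has $d_n^->c_n\geq c'_n$, so that $q_n=p'_n$. \hfill$\square$

\subsection{Joint Subgradients, Part (c)}

Two facts about finite-dimensional spaces are used \cite[Theorems~10.1 and~11.3]{Rockafellar1970}. A convex function is continuous on the interior of the set where it is finite. For two disjoint nonempty convex sets, there is a nonconstant affine function that is nonnegative on the first and nonpositive on the second.

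For a degenerate band, \eqref{eq:rule} holds for any real $g_n$, with $c_n=-\infty$ if $q_n=p'_n$ and $c_n=\infty$ otherwise. It thus suffices to establish \eqref{eq:rule} for the other bands. Replace both bounds of each degenerate band by $q_n$, which leaves the feasible set unchanged. Let $V\subset\R^N$ be the subspace of vectors that vanish in the degenerate coordinates.

\emph{Step 1: The thresholds.} The set
\begin{equation*}
  \Bigl\{ \Bigl( \int(\bm{p}-\bm{q})\dint\mu ,\, t \Bigr) : \bm{p}\in\Pband,\ I_f(\bm{p})\leq I_f(\bm{q})+t \Bigr\}
\end{equation*}
is a convex subset of $V\times\R$ and contains the origin. Since $\bm{q}$ is optimal, it misses the ray $\{\bm{0}\}\times(-\infty,0)$. Separating the two gives $\bm{c}\in V$ and $\lambda\geq0$, not both zero, such that $\lambda t\geq\ip{\bm{c}}{\bm{m}}$ for all points $(\bm{m},t)$ of the set. Where $f(\bm{x})<\infty$, put
\begin{equation*}
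  h(\bm{x}) \coloneqq \lambda\bigl(f(\bm{x})-f(\bm{q})\bigr)-\ip{\bm{c}}{\bm{x}-\bm{q}} .
\end{equation*}
Then $h(\bm{q})=0$, and $\int h(\bm{p})\dint\mu\geq0$ for all $\bm{p}\in\Pband$ of finite cost.

\emph{Step 2: A pointwise inequality.} For $\bm{r}\in\mathbb{Q}^N$, let $\bm{z}_{\bm{r}}\in B$ have the coordinates $\min\{p''_n,\max\{r_n,p'_n\}\}$. The set
\begin{equation*}
  \{\, f(\bm{z}_{\bm{r}})<\infty,\ h(\bm{z}_{\bm{r}})<0 \,\}
\end{equation*}
is null, since pasting $\bm{z}_{\bm{r}}$ into $\bm{q}$ would otherwise contradict Step~1. Discard these countably many null sets. For each remaining $\omega$, the points $\bm{z}_{\bm{r}}$ are dense in $B$ and $h$ is continuous on the open set $U$. Hence
\begin{equation}
  h\geq0 \quad\text{on } B\cap U .
  \label{eq:pointwise}
\end{equation}

\emph{Step 3: $\lambda$ is positive.} Suppose that $\lambda=0$. Then $h(\bar{\bm{p}})$ is nonnegative and integrates to zero, so that it vanishes. By \eqref{eq:pointwise}, $\bar{\bm{p}}$ is a local maximizer of $\ip{\bm{c}}{\cdot}$ on $B$. Thus $\bar{p}_n=p''_n$ if $c_n>0$, and $\bar{p}_n=p'_n$ if $c_n<0$. Neither is possible for a nondegenerate band. Hence $\bm{c}=\bm{0}$, a contradiction. Rescale so that $\lambda=1$.

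\emph{Step 4: The subgradient.} Fix $\omega$. By \eqref{eq:pointwise}, the convex sets
\begin{gather*}
  \{\, (\bm{x},t) : \bm{x}\in U,\ t>f(\bm{x}) \,\}, \\
  \{\, (\bm{x},t) : \bm{x}\in B,\ t=f(\bm{q})+\ip{\bm{c}}{\bm{x}-\bm{q}} \,\}
\end{gather*}
are disjoint. A separating hyperplane cannot be parallel to the $t$-axis, because the open set $U$ meets $B$ at $\bar{\bm{p}}$. It is therefore the graph of an affine function $\ell$, with $\ell\leq f$ on $U$ and
\begin{equation}
  \ell(\bm{x}) \geq f(\bm{q})+\ip{\bm{c}}{\bm{x}-\bm{q}} \quad\text{for } \bm{x}\in B .
  \label{eq:sandwich}
\end{equation}
If $f(\bm{x})<\infty$ and $0<s\leq1$, then $\bm{x}_s=(1-s)\bm{x}+s\bar{\bm{p}}$ lies in $U$, so that $\ell(\bm{x}_s)\leq(1-s)f(\bm{x})+sf(\bar{\bm{p}})$. Letting $s\downarrow0$ shows that $\ell\leq f$ on all of $\R^N$. Together with \eqref{eq:sandwich}, this gives $\ell(\bm{q})=f(\bm{q})$. Hence the gradient $\bm{g}$ of $\ell$ belongs to $\partial f(\bm{q})$, and \eqref{eq:sandwich} becomes
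\begin{equation*}
  \ip{\bm{g}-\bm{c}}{\bm{x}-\bm{q}}\geq0 \quad\text{for } \bm{x}\in B .
\end{equation*}
Varying one coordinate at a time yields \eqref{eq:rule}. \hfill$\square$

\section{Proof of Corollary~\ref{cl:original}}
\label{apx:corollary}

Conditions \eqref{eq:original} and \eqref{eq:joint} imply optimality by (a). Conversely, take $\bm{g}$ and $\bm{c}\in\R^N$ from (c). Each $g_n$ is a partial subderivative, so that one may choose $f_n(\bm{q})=g_n$. This gives \eqref{eq:joint} and the outer cases of \eqref{eq:original}. In the middle case, $q_n$ is a root of $f_n=c_n$. Under strict convexity, $f_n$ is strictly increasing in $x_n$, so that $q_n$ is the smallest point at which $f_n\geq c_n$. \hfill$\square$

\section{Proof of Theorem~\ref{th:gap}}
\label{apx:gap}

Since $p'_n\leq q_n\leq p''_n$, one has $(g_n-c_n)(p_n-q_n)\leq\rho_n$. Therefore
\begin{equation*}
  f(\bm{p})-f(\bm{q}) \leq \ip{\bm{g}}{\bm{p}-\bm{q}} \leq \ip{\bm{c}}{\bm{p}-\bm{q}} + \sum_{n=1}^N\rho_n .
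\end{equation*}
The first term on the right integrates to zero. \hfill$\square$

\begin{thebibliography}{13}

\bibitem{Kassam1981}
S.~Kassam, ``Robust hypothesis testing for bounded classes of probability densities,'' \emph{IEEE Transactions on Information Theory}, vol.~27, no.~2, pp. 242--247, 1981.

\bibitem{Fauss2016}
M.~Fau\ss{} and A.~M. Zoubir, ``Old bands, new tracks---revisiting the band model for robust hypothesis testing,'' \emph{IEEE Transactions on Signal Processing}, vol.~64, no.~22, pp. 5875--5886, 2016.

\bibitem{FZ}
M.~Fau\ss{} and A.~M. Zoubir, ``On the minimization of convex functionals of probability distributions under band constraints,'' arXiv:1703.06128, 2017.

\bibitem{NP1933}
J.~Neyman and E.~S. Pearson, ``On the problem of the most efficient tests of statistical hypotheses,'' \emph{Philosophical Transactions of the Royal Society A}, vol.~231, pp. 289--337, 1933.

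\bibitem{Danskin1967}
J.~M. Danskin, \emph{The Theory of Max-Min and Its Application to Weapons Allocation Problems}. Berlin, Germany: Springer, 1967.

\bibitem{Zahl1963}
S.~Zahl, ``An allocation problem with applications to operations research and statistics,'' \emph{Operations Research}, vol.~11, no.~3, pp. 426--441, 1963.

\bibitem{DW1951}
G.~B. Dantzig and A.~Wald, ``On the fundamental lemma of Neyman and Pearson,'' \emph{The Annals of Mathematical Statistics}, vol.~22, no.~1, pp. 87--93, 1951.

\bibitem{AP1965}
R.~J. Aumann and M.~Perles, ``A variational problem arising in economics,'' \emph{Journal of Mathematical Analysis and Applications}, vol.~11, pp. 488--503, 1965.

\bibitem{Artstein1974}
Z.~Artstein, ``On a variational problem,'' \emph{Journal of Mathematical Analysis and Applications}, vol.~45, pp. 404--415, 1974.

\bibitem{Rockafellar1968}
R.~T. Rockafellar, ``Integrals which are convex functionals,'' \emph{Pacific Journal of Mathematics}, vol.~24, no.~3, pp. 525--539, 1968.

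\bibitem{BL1991}
J.~M. Borwein and A.~S. Lewis, ``Duality relationships for entropy-like minimization problems,'' \emph{SIAM Journal on Control and Optimization}, vol.~29, no.~2, pp. 325--338, 1991.

\bibitem{CM2012}
I.~Csisz\'ar and F.~Mat\'u\v{s}, ``Generalized minimizers of convex integral functionals, Bregman distance, Pythagorean identities,'' arXiv:1202.0666, 2012.

\bibitem{Rockafellar1970}
R.~T. Rockafellar, \emph{Convex Analysis}. Princeton, NJ, USA: Princeton University Press, 1970.

\end{thebibliography}

\end{document}
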